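\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}
\def\diff{\,\mathrm{d}}
\def\one{\mathbf{1}}

\begin{document}

\title{Wait-and-see strategies in polling models with any number of stations and general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cyclic polling models with Poisson arrivals in which the server may wait at an empty station but cannot see the other queues. Aurzada and Schwinn compared four such strategies, mainly for two stations and exponential service times. We allow $N\ge2$ stations and any service and switchover times with finite second moments. We give a steady-state delay formula that covers all four strategies. We determine exactly when exhaustive service can be beaten by each of Strategies~I--III, and when it can be beaten by any wait-and-see strategy at all. With optimal timers, Strategy~II (a minimum sojourn time) is at least as good as Strategy~III, which is at least as good as Strategy~I. For two stations we find the optimal wait-and-see strategy. It is Strategy~II if the switchover times are deterministic. With random switchover times, Strategy~IV can beat Strategy~II, contrary to a conjecture of Aurzada and Schwinn.
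\end{abstract}

\section{Introduction}
\subsection{Model}
One server visits $N\ge2$ stations in the cyclic order $1,\dots,N$, see~\cite{takagi}. Messages reach station~$i$ in a Poisson stream of rate $\lambda_i>0$. Their service times are distributed as $L_i>0$, with mean $b_i$ and finite second moment $b_i^{(2)}$. We write
\[
\rho_i=\lambda_ib_i,\quad \rho=\sum_{i=1}^N\rho_i,\quad \bar\rho_i=\rho-\rho_i,\quad \kappa_i=\frac{\rho_i}{1-\rho_i},\quad \Pi=\sum_{1\le i<j\le N}\rho_i\rho_j,
\]
and assume $\rho<1$ throughout. Moving on from station~$i$ takes a switchover time $R_i\ge0$ with mean $r_i$. The sum $R_1+\dots+R_N$ has mean $r>0$ and finite second moment $r^{(2)}$. All arrival streams, service times and switchover times are independent.

Let $D_i$ be the time a message of station~$i$ spends in the queue before its service begins, in steady state. The performance measure is the mean average queueing delay, or \emph{delay} for short,
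\[
\bar D=\sum_{i=1}^N\frac{\rho_i}{\rho}\,\E D_i .
\]

\subsection{Wait-and-see strategies}
Under a \emph{wait-and-see strategy} the server works, in order of arrival, whenever its current station is non-empty. At an empty station it may either wait or leave. This decision may use independent randomisation and everything the server has observed, including earlier visits and switchovers. It may not use the future, or the messages that have reached another station since the server last left it. A strategy is \emph{local} if it uses only the number of messages found on arrival and the traffic at that station during the present visit.

By \emph{steady state} we mean that the successive cycles form a stationary ergodic sequence and that the cycle time $C$ has a finite second moment. Only strategies with a steady state are compared. Lemma~\ref{lem:steady} shows that every concrete strategy in this paper has one.

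The following local strategies, with timers $T_1,\dots,T_N\ge0$, are numbered as in~\cite{AS}.
\begin{itemize}
\item \textbf{Strategy~I.} The server leaves station~$i$ once it has waited there for a total time $T_i$.
\item \textbf{Strategy~II.} It leaves as soon as the queue is empty and at least $T_i$ time units have passed since its arrival.
\item \textbf{Strategy~III.} As Strategy~II, but time is counted from the first moment of the visit at which the queue is empty.
\item \textbf{Strategy~IV.} The server waits only if it finds the station empty. It then leaves after time $T_i$, unless a message arrives earlier, in which case it leaves at the end of the resulting busy period.
\end{itemize}
Zero timers give the \emph{exhaustive strategy}. For $N=2$ we add a rule that is in general not local.
\begin{itemize}
\item \textbf{Strategy~II$^*$.} As Strategy~II, but time is counted from the departure from the other station.
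\end{itemize}

\subsection{Overview of contents}
All of the following results, apart from the counterexample, hold for general service and switchover times.
\begin{itemize}
\item For every $N$, we give one delay formula for all wait-and-see strategies and determine its ingredients for Strategies~I--IV (Theorems~\ref{thm:delay} and~\ref{thm:quant}).
\item For every $N$ and unrestricted timers, we characterise when Strategies~I, II and~III beat the exhaustive strategy, and when any wait-and-see strategy does (Theorem~\ref{thm:worth}).
\item For every $N$, we rank Strategies~I, II and~III (Theorem~\ref{thm:rank}).
\item For $N=2$, Strategy~II$^*$ is optimal among all wait-and-see strategies (Theorem~\ref{thm:opt}). A counterexample shows that Strategy~IV may beat Strategy~II (Proposition~\ref{prop:counter}).
\end{itemize}
Two questions remain open for $N\ge3$: the form of the optimal strategy, and whether our sufficient condition for Strategy~IV is also necessary. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

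\subsection{Related work}
The closest work is that of Aurzada and Schwinn~\cite{AS}. They obtain the delay for Strategy~III with $N$ stations and for Strategies~II and~IV with two stations. For Strategies~II and~III, the quantities in their formulas are determined for exponential service times. Their criteria for beating the exhaustive strategy assume two stations, exponential service times, and either $T_2=0$ or a symmetric model with $T_1=T_2$. They conjecture that Strategy~III improves on Strategy~I and that Strategy~II is the best of the four.

Strategy~I is due to Pek\"oz~\cite{pekoz}. Aurzada, Beck and Scheutzow~\cite{ABS} compute its delay for $N$ stations and discuss the optimal timers for two. Boxma, Schlegel and Yechiali~\cite{BSY} analyse Strategy~IV for two stations and one timer. Idle periods during which no service is allowed are studied in~\cite{CNS}. For structural results on the control of polling models see~\cite{HR,LNT}; the threshold rules of~\cite{HR} observe both queue lengths. A threshold on elapsed time, similar to Strategy~II$^*$, solves the status update problem of~\cite{sun}, which has no busy periods.

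Several of our tools are borrowed. Theorem~\ref{thm:delay} rests on the mean value form of the work decomposition of~\cite{BG} and on the bookkeeping of~\cite{ABS,AS}. The recursion~\eqref{eq:alpha} reflects the branching structure of exhaustive polling~\cite{resing}. The use of a small timer to prove sufficiency and, for $N=2$, the exponentially weighted switchover time come from~\cite{AS}. Stochastic monotonicity of visit times under classical disciplines appears in~\cite{AKL}. We treat the ratio in the delay formula by Dinkelbach's method~\cite{dinkelbach}.

\section{Results}\label{sec:results}
\subsection{Basic theorems}
We number the visits by $n\in\mathbb Z$, so that visit~$n$ is to station $n$ modulo $N$, and extend all parameters periodically. Visit~$n$ has length $S_n$, contains the total waiting time $W_n$, and is followed by the switchover time $R_n$. It is preceded by the intervisit time
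\begin{equation}\label{eq:I}
I_n=\sum_{k=1}^{N}R_{n-k}+\sum_{k=1}^{N-1}S_{n-k}.
\end{equation}
In steady state put $c_n=\E S_n$, $f_n=\E W_n$ and $f=f_1+\dots+f_N$. As usual,
\begin{equation}\label{eq:c}
\E C=\frac{r+f}{1-\rho},\qquad c_n=\rho_n\E C+f_n .
\end{equation}
For sequences $(a_m)$ and $(s_m)$ define
\[
y_n\big((a_m),(s_m)\big)=\sum_{j=n-N+1}^{n-1}\rho_j\Bigg(\sum_{m=j}^{n-1}a_m+\sum_{m=j+1}^{n-1}s_m+\sum_{m=n}^{j+N-1}r_m\Bigg).
\]
Let $Y_n=y_n((R_m),(S_m))$ and
\[
H_n=\E\int_0^{S_n}(Y_n+\bar\rho_nt)\,\one\{\text{the server waits at time $t$ of visit $n$}\}\diff t .
\]

\begin{thm}\label{thm:delay}
Under every wait-and-see strategy in steady state,
\begin{equation}\label{eq:D}
\bar D=\frac{\sum_{i=1}^N\lambda_ib_i^{(2)}}{2(1-\rho)}+\frac{r\,\Pi}{\rho(1-\rho)}+\frac{\frac12\rho\,r^{(2)}+\sum_{i=1}^NH_i}{\rho\,(r+f)} .
\end{equation}
\end{thm}

Let $\Lambda_i(t)$ be the work that reaches station~$i$ in time $t$. Let $B_i$ be the busy period of the M/G/1 queue with this input, and $\psi_i(s)=\lambda_i(1-\E e^{-sB_i})$. We set
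\begin{gather*}
p_i^{\rm II}(t\mid x)=\E\Big[\Big(1-\frac{\Lambda_i(t)}{t}\Big)\one\{\Lambda_i(t+x)\le t\}\Big],\qquad p_i^{\rm IV}(t\mid x)=e^{-\lambda_i(x+t)},\\
z_i=y_i\big((r_m),(c_m)\big)+\bar\rho_i\kappa_i(\E C-c_i).
\end{gather*}
Since $\E C-c_i$ is $r$ plus the mean visit times at the other stations, \eqref{eq:c} shows that $z_i$ is an affine non-decreasing function of $f_1,\dots,f_N$.

\begin{thm}\label{thm:quant}
The quantities in~\eqref{eq:D} are as follows.
\begin{itemize}
\item Strategy~I: $f_i=T_i$ and $H_i=f_iz_i+\bar\rho_iT_i^2/(2(1-\rho_i))$.
\item Strategy~III: $f_i=\int_0^{T_i}p_i^{\rm II}(t\mid0)\diff t$ and $H_i=f_iz_i+\bar\rho_i\int_0^{T_i}t\,p_i^{\rm II}(t\mid0)\diff t$.
\item Strategies~II and~IV: with $p_i=p_i^{\rm II}$ and $p_i=p_i^{\rm IV}$, respectively,
\[
f_i=\E\int_0^{T_i}p_i(t\mid I_i)\diff t,\qquad H_i=\E\int_0^{T_i}(Y_i+\bar\rho_it)\,p_i(t\mid I_i)\diff t .
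\]
The law of $(I_i,Y_i)$ is the limit law of the recursion given by~\eqref{eq:I} and
\begin{equation}\label{eq:kernel}
\E\big[e^{-sS_n}\mid (R_m,S_m)_{m<n}\big]=e^{-\psi_n(s)I_n}-(s+\psi_n(s))\int_0^{T_n}e^{-st}p_n(t\mid I_n)\diff t .
\end{equation}
\end{itemize}
\end{thm}

The first item recovers the formula of~\cite{ABS} and is included for comparison.

\subsection{Is it worth waiting?}
We say that it is \emph{worth waiting} with a family of strategies if some member has a strictly smaller delay than the exhaustive strategy. The criteria compare certain constants with
\[
\theta=\frac{\rho\,r^{(2)}}{2r}.
\]
These constants depend on the system parameters only. The first two are
\[
z_i^0=r\Big(\bar\rho_i+\frac{\Pi}{1-\rho}\Big),\qquad \underline y_i=y_i\big((\operatorname{ess\,inf}R_m),(0)\big).
\]
For the third, fix $i$ and put $\alpha_i=\lambda_i$ and $\alpha_m=0$ for $m>i$. For $m=i-1,i-2,\dots$ let
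\begin{equation}\label{eq:alpha}
\beta_m=\sum_{k=1}^{N-1}\alpha_{m+k},\quad \alpha_m=\psi_m(\beta_m),\quad \gamma_m=\beta_m+\alpha_{m+N},\quad \hat r_m=\frac{\E[R_me^{-\gamma_mR_m}]}{\E[e^{-\gamma_mR_m}]}.
\end{equation}
These sequences depend on $i$ and are not periodic. Let $(\hat c_m)_{m<i}$ be the unique bounded solution of
\begin{equation}\label{eq:chat}
\hat c_m=\psi_m'(\beta_m)\Bigg(\sum_{k=1}^N\hat r_{m-k}+\sum_{k=1}^{N-1}\hat c_{m-k}\Bigg).
\end{equation}
Since $0<\psi_m'\le\kappa_m$ and $\kappa_m\bar\rho_m\le\rho\rho_m$, the right-hand side is a contraction with factor $\rho$ in the norm $\sup_m|x_m|/\rho_m$. So the solution exists and can be found by iteration. Finally, put $\hat y_i=y_i((\hat r_m),(\hat c_m))$.

\begin{thm}\label{thm:worth}
For every $N\ge2$, it is worth waiting
\begin{itemize}
\item[(a)] with Strategy~I, and likewise with Strategy~III, if and only if $\min_iz_i^0<\theta$;
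\item[(b)] with Strategy~II if and only if $\min_i\hat y_i<\theta$;
\item[(c)] with some wait-and-see strategy if and only if $\min_i\underline y_i<\theta$. For deterministic switchover times this means $\max_i\rho_i>\rho/2$.
\end{itemize}
The condition in~(b) is also sufficient for Strategy~IV. If $N=2$, it is necessary for every local strategy, including Strategy~IV.
\end{thm}

\begin{rem}\label{rem:N3}
For $N=2$ we have $\hat y_1=\rho_2\big(r_1+\E[R_2e^{-\lambda_1R_2}]/\E[e^{-\lambda_1R_2}]\big)$, and $z_1^0<\theta$ and $\hat y_1<\theta$ are the conditions of~\cite[Theorem~3]{AS}. For $N\ge3$ the visits to the other stations enter as well. With deterministic switchover times we then get
\[
\hat y_1\ge\underline y_1+\rho_{N-1}\,\psi_N'(\lambda_1)\,r,
\]
where the last term is positive and does not depend on $b_1$. Choose $b_1$ so that $\rho_1$ slightly exceeds $\rho/2$. Then the condition in~(c) holds and the one in~(b) fails.
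\end{rem}

\subsection{Which strategy is best?}
Let $\bar D^*_{\rm I},\dots,\bar D^*_{\rm IV}$ be the infima of the delay over all timers.

\begin{thm}\label{thm:rank}
Let $N\ge2$. Every non-zero vector $(f_1,\dots,f_N)\in[0,\infty)^N$ is realised by each of Strategies~I, II and~III with suitable timers, and the resulting delays satisfy $\bar D_{\rm II}<\bar D_{\rm III}<\bar D_{\rm I}$. Hence
\[
\bar D^*_{\rm II}\le\bar D^*_{\rm III}\le\bar D^*_{\rm I}.
\]
Both inequalities are strict if the condition of Theorem~\ref{thm:worth}(a) holds.
\end{thm}

\begin{thm}\label{thm:opt}
Let $N=2$. There are finite timers for which Strategy~II$^*$ minimises the delay among all wait-and-see strategies in steady state. Every minimiser almost surely takes the same decisions as this one. If the switchover times are deterministic, the optimal strategy is Strategy~II with suitable timers.
\end{thm}

The optimal timers are obtained from the contraction~\eqref{eq:fix} below. By Remark~\ref{rem:N3}, the last assertion fails for every $N\ge3$. It also fails for random switchover times, even within the four strategies.

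\begin{prop}\label{prop:counter}
There is a model with $N=2$, exponential service times and one random switchover time in which $\bar D^*_{\rm IV}<\bar D^*_{\rm II}$.
\end{prop}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the basic theorems}
\subsubsection{Preparations}
Let $\F_n$ be the information of the server just before visit~$n$. It includes all $R_m$ and $S_m$ with $m<n$. During an intervisit time the server acts independently of the input to the station concerned. So, given $\F_n$, it finds a Poisson number of messages with mean $\lambda_nI_n$. Each of them generates an independent busy period. While the server waits, further busy periods start at rate $\lambda_n$.

Consequently, when the server has waited for a total time $u$, the visit has lasted
\[
Z_n(u)=u+\sigma_n(I_n+u).
\]
Here $\sigma_n$ is a compound Poisson process, independent of $\F_n$, with rate $\lambda_n$ and jumps distributed as $B_n$. It is continued independently beyond the end of the visit. We have $\E e^{-s\sigma_n(x)}=e^{-x\psi_n(s)}$, $\E\sigma_n(x)=\kappa_nx$ and $\E B_n^2<\infty$. The process $X_n(u)=Z_n(u)-Z_n(0)$ is a subordinator with drift one, independent of $\F_n$ and $Z_n(0)$. The waiting time $W_n$ is a stopping time in a filtration for which $X_n$ is a L\'evy process, and
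\begin{equation}\label{eq:HZ}
S_n=Z_n(W_n),\qquad H_n=\E[Y_nW_n]+\bar\rho_n\,\E\int_0^{W_n}Z_n(u)\diff u .
\end{equation}
Wald's identity gives $c_n=f_n+\kappa_n(\E I_n+f_n)$. With $\E I_n=\E C-c_n$ this is~\eqref{eq:c}.

For $G\in C^1$ with bounded derivative let $\mathcal A_nG(a)=G'(a)+\lambda_n\E[G(a+B_n)-G(a)]$. As $\E W_n<\infty$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\E[G(S_n)\mid\F_n]=\E\Big[G(Z_n(0))+\int_0^{W_n}\mathcal A_nG(Z_n(u))\diff u\Bigm|\F_n\Big].
\end{equation}

The model \emph{started at $n_0$} is defined by setting $S_m=0$ for $m\le n_0$ and using~\eqref{eq:I} afterwards. This amounts to a particular initial law of the queue lengths.

\begin{lem}\label{lem:steady}
Suppose that $W_n\le T$ for a constant $T$, that the same rule is used in each cycle, and that the server forgets its past whenever it leaves a fixed station. Then there is a unique steady state. In the model started at $n_0$, $\E S_n^2$ is bounded uniformly in $n$ and $n_0$. As $n_0\to-\infty$ in $N\mathbb Z$, the finite-dimensional laws of $(R_n,S_n)_n$ converge to those of the steady state.
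\end{lem}
\begin{proof}
For $J\ge0$ independent of $\sigma_n$ we have $\E\sigma_n(J)^2=\kappa_n^2\E J^2+\lambda_n\E B_n^2\,\E J$. Since $S_n\le T+\sigma_n(I_n+T)$, there is a constant $K$ with
\[
\|S_n\|_2\le K+\kappa_n\sum_{k=1}^{N-1}\|S_{n-k}\|_2,\qquad\text{so}\qquad
\frac{\|S_n\|_2}{\rho_n}\le\frac K{\rho_n}+\rho\max_{1\le k<N}\frac{\|S_{n-k}\|_2}{\rho_{n-k}} .
\]
This proves the moment bound.

The lengths of the other queues at departures from the fixed station form a Markov chain. It reaches zero in one step from every state, by a cycle without arrivals. It reaches every state from zero, by arrivals during a service at the fixed station. So it is irreducible and aperiodic. Its means are bounded by the first part, so it is positive recurrent. The convergence theorem for Markov chains and Fatou's lemma finish the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:delay}}
Let $V(t)$ be the total workload, $\E V$ its time average, and $M$ the expected integral of $V$ over the switching and waiting times of one cycle. Work present during a cycle is completed by the end of the next one. Thus $\E C^2<\infty$ makes all terms below finite.

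The process $V^2$ decreases at rate $2V$ while the server works. Its jumps have mean rate $2\rho V+\sum_i\lambda_ib_i^{(2)}$. Its expected change over a cycle is zero, so
\[
\E V=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho)}+\frac M{r+f}.
\]
A message with service time $L$ and queueing delay $D$ contributes $LD+L^2/2$ to the integral of $V$, and $L$ is independent of $D$. Hence $\E V=\rho\bar D+\frac12\sum_i\lambda_ib_i^{(2)}$, and
\begin{equation}\label{eq:M}
\bar D=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho)}+\frac M{\rho(r+f)} .
\end{equation}

Station~$j$ contributes to $M$ only between the visits $j$ and $j+N$. Given the behaviour of the server in this period, its expected workload is $\rho_j$ times the time elapsed since visit~$j$ ended. Each $R_m$ is independent of what precedes it. So the integral of this elapsed time over the $N$ switchovers has mean
\[
\frac{r^{(2)}}2+\sum_{n=j+1}^{j+N-1}c_n\sum_{m=n}^{j+N-1}r_m .
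\]
At time $t$ of visit~$n$, the elapsed time is $\sum_{m=j}^{n-1}R_m+\sum_{m=j+1}^{n-1}S_m+t$.

Now insert $c_n=\rho_n\E C+f_n$, multiply by $\rho_j$, and sum over $j$. The terms with $f_n$ and the integrals over the waiting times add up to $\sum_iH_i$. The terms with $\E C$ add up to $r\Pi\,\E C$, because the mean switchover times from one station to another and back sum to $r$. Thus $M=\frac12\rho r^{(2)}+r\Pi\,\E C+\sum_iH_i$, and~\eqref{eq:M} becomes~\eqref{eq:D}.\qed

\subsubsection{Proof of Theorem~\ref{thm:quant}}
Tak\'acs' ballot theorem~\cite{takacs} states that
\[
\P\big(\Lambda_i(s)\le s\text{ for all }s\le t\mid\Lambda_i(t)\big)=(1-\Lambda_i(t)/t)^+ .
\]
An M/G/1 queue with initial workload $v$ is empty at time $t$ if and only if $v+\Lambda_i(t)\le t$ and $\Lambda_i(t)-\Lambda_i(t-s)\le s$ for all $s\le t$. Reverse time, and let $v$ be an independent copy of $\Lambda_i(x)$. The probability of an empty queue is then $p_i^{\rm II}(t\mid x)$.

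So, under Strategy~II and given $\F_i$, the server waits at time $t<T_i$ with probability $p_i^{\rm II}(t\mid I_i)$. Under Strategy~IV this probability is clearly $p_i^{\rm IV}(t\mid I_i)$. In both cases there is no waiting after time $T_i$. This gives $f_i$ and $H_i$. Equation~\eqref{eq:kernel} is~\eqref{eq:dynkin} with $G(a)=e^{-sa}$, and the convergence follows from Lemma~\ref{lem:steady}.

Under Strategies~I and~III, $W_i$ is a function of $X_i$. Since $\E Z_i(0)=\kappa_i\E I_i$, \eqref{eq:HZ} gives
\begin{equation}\label{eq:indep}
H_i=f_iz_i+\bar\rho_i\,\E\int_0^{W_i}X_i(u)\diff u .
\end{equation}
For Strategy~I use $\E X_i(u)=u/(1-\rho_i)$. For Strategy~III apply the first paragraph with $x=0$.\qed

\subsection{Proofs of the worth-waiting results}
\subsubsection{Preparations}
By Theorem~\ref{thm:delay}, the difference to the delay $\bar D^{\rm exh}$ of the exhaustive strategy satisfies
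\begin{equation}\label{eq:diff}
\rho(r+f)\big(\bar D-\bar D^{\rm exh}\big)=\sum_{i=1}^N(H_i-\theta f_i).
\end{equation}
The main task is to bound $\E[Y_iW_i]$ from below under Strategy~II, uniformly in all timers.

For $s\ge0$ let $\G(s)$ be the set of bounded non-increasing functions $g\colon[0,\infty)\to[0,\infty)$ for which $e^{sx}g(x)$ is non-decreasing. Such functions are continuous. Consider a single visit under Strategy~II and drop the index. Let $S(x)$ be its length and $\phi(x)$ its mean waiting time, given the intervisit time $x$.

\begin{lem}\label{lem:visit}
\begin{itemize}
\item[(i)] $S(x)$ is stochastically non-decreasing in $x$ and in $T$. Moreover $\phi\in\G(\lambda)$, and $\phi(x)$ is non-decreasing and $1$-Lipschitz in $T$.
\item[(ii)] If $g\in\G(s)$, then $x\mapsto\E g(S(x))$ belongs to $\G(\psi(s))$, and
\[
\E[S(x)g(S(x))]\ge x\,\psi'(s)\,\E g(S(x)).
\]
\end{itemize}
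\end{lem}
\begin{proof}
(i) Consider an M/G/1 queue whose initial workload is distributed as $\Lambda(x)$. Then $S(x)$ is the first time from $T$ onwards at which it is empty, and $\phi(x)$ is its mean empty time in $[0,T]$. The workload at any time is monotone in its initial value. If $x$ is increased by $\delta$, the initial workload stays the same with probability $e^{-\lambda\delta}$, independently of everything else. This proves all claims.

(ii) Let $\Omega(t)=X(\inf\{u\ge0:X(u)\ge t\})$. This function is non-decreasing on $\mathbb R$, and $S(x)=\sigma(x)+\Omega(T-\sigma(x))$. Hence, for $v\ge0$,
\begin{equation}\label{eq:insert}
g\big(\sigma(x)+v+\Omega(T-\sigma(x)-v)\big)\ge g(S(x)+v)\ge e^{-sv}g(S(x)).
\end{equation}
Taking for $v$ an independent copy of $\sigma(\delta)$ gives $\E g(S(x+\delta))\ge e^{-\delta\psi(s)}\E g(S(x))$. Together with~(i), this proves the first claim.

A compound Poisson sum satisfies $\E[\sigma(x)F(\sigma(x))]=\lambda x\,\E[BF(\sigma(x)+B)]$ for $F\ge0$, with $B$ independent of $\sigma(x)$. By~\eqref{eq:insert} with $v=B$,
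\[
\E[S(x)g(S(x))]\ge\E[\sigma(x)g(S(x))]\ge\lambda x\,\E[Be^{-sB}]\,\E g(S(x)).
\]
Finally, $\lambda\E[Be^{-sB}]=\psi'(s)$.
\end{proof}

We also use the following form of Chebyshev's covariance inequality, applied to the law proportional to $e^{-\gamma x}\P(R\in\mathrm dx)$. If $g\ge0$ and $e^{\gamma x}g(x)$ is non-decreasing, then
\begin{equation}\label{eq:cheb}
\E[Rg(R)]\ge\frac{\E[Re^{-\gamma R}]}{\E[e^{-\gamma R}]}\,\E g(R).
\end{equation}

\begin{lem}\label{lem:key}
Under Strategy~II with any timers, $\E[Y_iW_i]\ge\hat y_if_i$. Under the exhaustive strategy, $\E[Y_ie^{-\lambda_iI_i}]=\hat y_i\,\E e^{-\lambda_iI_i}$.
\end{lem}
\begin{proof}
Put $\Phi_i=\phi_i$, and for $m<i$ define
\begin{equation}\label{eq:Phi}
\Phi_m(x_m,\dots,x_i)=\E\,\Phi_{m+1}\Big(\big(x_l+S_m(x_m)\one_{\{l<m+N\}}+R_m\one_{\{l\le m+N\}}\big)_{m<l\le i}\Big),
\end{equation}
with $S_m(x_m)$ and $R_m$ independent. By~\eqref{eq:I}, we have $\E[W_i\mid\F_m]=\Phi_m(x_m,\dots,x_i)$ when $x_l$ is the sum of those terms of $I_l$ whose index is less than $m$. In particular, $x_m=I_m$.

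We claim that $\Phi_m$ belongs to $\G(\alpha_l)$ as a function of $x_l$, for each $l$. For $m=i$ this is Lemma~\ref{lem:visit}(i). Assume it for $m+1$. For $l>m$ the property passes through the expectation in~\eqref{eq:Phi}. When several variables are shifted by the same amount, their exponents add. So the integrand in~\eqref{eq:Phi} belongs to $\G(\beta_m)$ as a function of the value of $S_m$, and to $\G(\gamma_m)$ as a function of the value of $R_m$. Lemma~\ref{lem:visit}(ii) now gives the claim for $l=m$, since $\alpha_m=\psi_m(\beta_m)$.

Apply~\eqref{eq:cheb} and the inequality of Lemma~\ref{lem:visit}(ii) to the same integrand, conditionally on $\F_m$. For all $m<i$ we obtain
\begin{equation}\label{eq:two}
\E[R_mW_i]\ge\hat r_mf_i,\qquad \E[S_mW_i]\ge\psi_m'(\beta_m)\,\E[I_mW_i].
\end{equation}
We may assume $f_i>0$. By~\eqref{eq:two}, the non-negative sequence $\E[S_mW_i]/f_i$ satisfies~\eqref{eq:chat} with ``$\ge$''. It therefore dominates all iterates of~\eqref{eq:chat} started from zero, and hence their limit $(\hat c_m)$. Since $y_i$ is affine with non-negative coefficients, the first assertion follows.

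For the exhaustive strategy, repeat the argument with $e^{-\lambda_iI_i}$ in place of $W_i$ and with $S_m(x)=\sigma_m(x)$. Now $\Phi_m$ is a constant multiple of $\exp(-\sum_l\alpha_lx_l)$, and both relations in~\eqref{eq:two} are equalities. The bounded sequence $\E[S_me^{-\lambda_iI_i}]/\E e^{-\lambda_iI_i}$ thus solves~\eqref{eq:chat}, so it equals $(\hat c_m)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:worth}}
In each case we determine the sign of~\eqref{eq:diff}.

\paragraph{Strategies I and III.}
The value of $z_i$ at $f=0$ is $z_i^0$. So~\eqref{eq:indep} gives $H_i\ge z_i^0f_i$, which proves necessity. If only $T_i$ is positive and $T_i\to0$, then $H_i/f_i\to z_i^0$ by Theorem~\ref{thm:quant}. This proves sufficiency.

\paragraph{Strategies II and IV.}
Under Strategy~II, \eqref{eq:HZ} and Lemma~\ref{lem:key} give $H_i\ge\hat y_if_i$. This proves necessity in~(b).

For sufficiency, take either strategy with $T_i=T>0$ and all other timers zero. For $0<t\le T$,
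\[
e^{-\lambda_i(x+T)}\le p_i(t\mid x)\le e^{-\lambda_ix}+\P(L_i\le T).
\]
Hence $T^{-1}\int_0^Tp_i(t\mid x)\diff t\to e^{-\lambda_ix}$ uniformly in $x$ as $T\to0$.

Start this model and the exhaustive one, marked by a superscript $0$, at $n_0$ with the same $R_m$ and $\sigma_m$. Induction gives $S_m\ge S_m^0$. A subsequential limit in law as $n_0\to-\infty$ couples the two steady states with the same property. By~\eqref{eq:c} and $f\le T$, we have $\E|S_m-S_m^0|=c_m-c_m^0=O(T)$. It follows that
\[
\frac{f_i}T\to\E e^{-\lambda_iI_i^0}>0,\qquad \frac{\E[Y_iW_i]}T\to\E\big[Y_i^0e^{-\lambda_iI_i^0}\big].
\]
Also $0\le H_i-\E[Y_iW_i]\le Tf_i$. By Lemma~\ref{lem:key}, $H_i/f_i\to\hat y_i$. So~\eqref{eq:diff} is negative for small $T$ if $\hat y_i<\theta$.

\paragraph{Local strategies for $N=2$.}
Here $Y_i=\bar\rho_i(R_{i-1}+r_i)$ and $\gamma_{i-1}=\lambda_i$. Let $w_k$ be the mean waiting time in a visit that begins with $k$ messages. Then
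\[
\E[W_i\mid\F_i]=e^{-\lambda_iI_i}\sum_{k\ge0}w_k\frac{(\lambda_iI_i)^k}{k!}.
\]
Since $I_i-R_{i-1}$ is independent of $R_{i-1}$, the function $e^{\lambda_ix}\E[W_i\mid R_{i-1}=x]$ is non-decreasing. By~\eqref{eq:cheb}, $H_i\ge\hat y_if_i$. A bound of this kind is indicated in~\cite[Remark~8]{AS}.

\paragraph{Arbitrary strategies.}
Necessity in~(c) follows from $Y_i\ge\underline y_i$. Conversely, let $\eps>0$ satisfy $\underline y_i+2\eps<\theta$. Use Strategy~IV with timer $\eps$ in those visits to station~$i$ in which $Y_i<\underline y_i+\eps$, and never wait otherwise. The value of $Y_i$ is determined by observations since the last departure from station~$i$, so Lemma~\ref{lem:steady} applies.

With positive probability the system is empty at that departure, the next $N$ switchover times are close to their essential infima, and no message arrives meanwhile. Thus $f_i>0$, while $H_i\le(\underline y_i+2\eps)f_i<\theta f_i$. For deterministic switchover times, $\underline y_i=\bar\rho_ir$ and $\theta=\rho r/2$.\qed

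\subsection{Proofs of the comparison results}
\subsubsection{Preparations}
\begin{lem}\label{lem:tub}
Let $Z$ be a right-continuous process such that $Z(u)-u$ is non-negative and non-decreasing, and let $\tau=\inf\{u\ge0:Z(u)\ge T\}$. If $W\ge0$ is a random variable with $\E W=\E\tau$, then
\[
\E\int_0^WZ(u)\diff u\ge\E\int_0^\tau Z(u)\diff u+\tfrac12\E(W-\tau)^2 .
\]
\end{lem}
\begin{proof}
We have $Z(u)-T\ge u-\tau$ for $u\ge\tau$, and $Z(u)-T\le u-\tau$ for $u<\tau$. Hence $\int_\tau^W(Z(u)-T)\diff u\ge\frac12(W-\tau)^2$. Take expectations.
\end{proof}

\begin{lem}\label{lem:II}
Under Strategy~II, $\E[Y_iW_i]\le f_i\,\E Y_i$. Moreover, every vector $(f_i^*)\in[0,\infty)^N$ of mean waiting times is realised by some timers.
\end{lem}
\begin{proof}
In the model started at $n_0$, generate $S_n$ as the $U_n$-quantile of the law of $S_n(x)$ at $x=I_n$, with independent uniform variables $U_n$. By Lemma~\ref{lem:visit}(i), all $S_n$, $I_n$ and $Y_n$ are non-decreasing functions of the $R_m$, the $U_m$ and the timers.

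Harris' inequality, see~\cite{EPW}, says that a non-decreasing and a non-increasing square integrable function of finitely many independent real variables have non-positive covariance. Thus $\E[Y_i\phi_i(I_i)]\le\E Y_i\,\E\phi_i(I_i)$. By Lemma~\ref{lem:steady} this passes to the steady state, which proves the first claim.

Next consider timers $T_i\le T_i'$, $i=1,\dots,N$. The same construction gives $c_i\le c_i'$ and $I_i\le I_i'$. Lemma~\ref{lem:visit}(i) then gives $f_i'-f_i\le T_i'-T_i$. By~\eqref{eq:c}, $0\le c_i'-c_i\le K\max_l(T_l'-T_l)$ for a constant $K$. Two arbitrary timer vectors can be compared through their coordinatewise maximum. So the $c_i$ are continuous in the timers, and so are the $f_i=c_i-\rho_i(r+\sum_lc_l)$.

Let $(c_i^*)$ correspond to $(f_i^*)$ through~\eqref{eq:c}. By Brouwer's theorem, the map that replaces each $T_i$ by the point of $[0,c_i^*]$ nearest to $T_i+f_i^*-f_i$ has a fixed point. At this point, $f_i>f_i^*$ would force $T_i=0$ and so $f_i=0$, which is absurd. Hence $f_l\le f_l^*$ for all $l$. If $f_i<f_i^*$, then $T_i=c_i^*$, while $T_i\le c_i<c_i^*$ by~\eqref{eq:c}. Therefore $f_i=f_i^*$ for all $i$.
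\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rank}}
Jensen's inequality gives $1-\rho_i\le p_i^{\rm II}(t\mid0)\le1$. So, under Strategy~III, $f_i$ increases continuously from $0$ to $\infty$ with $T_i$. Together with Lemma~\ref{lem:II}, this shows that all three strategies realise the given vector. By Theorem~\ref{thm:delay}, it remains to compare the $H_i$ at stations with $f_i>0$. The number $z_i$ is the same for the three strategies.

Let $\tau=\inf\{u:X_i(u)\ge T_i^{\rm III}\}$. This variable is positive and non-constant, and it has mean $f_i$. Lemma~\ref{lem:tub} for $X_i$ and the constant $W=f_i$, together with~\eqref{eq:indep}, gives $H_i^{\rm III}<H_i^{\rm I}$.

Now work in the steady state of Strategy~II, where $W_i=\inf\{u:Z_i(u)\ge T_i^{\rm II}\}$, and define $\tau$ from $X_i$ as before. We have $\E\tau=\E W_i$. Also $\P(W_i\ne\tau)>0$, since $W_i=0$ with positive probability. By Lemmas~\ref{lem:tub} and~\ref{lem:II},
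\[
H_i^{\rm II}<f_i\,\E Y_i+\bar\rho_i\,\E\int_0^\tau Z_i(u)\diff u=f_iz_i+\bar\rho_i\,\E\int_0^\tau X_i(u)\diff u=H_i^{\rm III}.
\]

Finally, under Strategies~I and~III the delay is continuous in the timers. It tends to infinity with them, because $H_i\ge\bar\rho_if_i^2/2$. Both infima are therefore attained. Under the condition of Theorem~\ref{thm:worth}(a), they are attained at non-zero timers, which gives the strict inequalities.\qed

\subsubsection{Proof of Theorem~\ref{thm:opt}}
Throughout, $\{i,j\}=\{1,2\}$. By Theorem~\ref{thm:delay}, we must minimise $\Gamma=(\theta r+H_1+H_2)/(r+f)$. We first fix $\eta\in\mathbb R$, put $\ell_i(a)=\rho_j(a+r_i)-\eta$, and minimise
\[
J_\eta=H_1+H_2-\eta f=\sum_{i=1}^2\E\int_0^{W_i}\ell_i\big(R_{i-1}+Z_i(u)\big)\diff u .
\]

\paragraph{A fixed point equation.}
Let $O_i$ have the law $(1-\rho_i)\big(\delta_0(\mathrm dv)+\lambda_i\P(B_i>v)\diff v\big)$, and let $Q_j$ have the density $\P(L_j>v)/b_j$ on $[0,\infty)$. For $G\in C^1$ with bounded derivative,
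\begin{equation}\label{eq:gen}
\mathcal A_iG(a)=\frac{\E G'(a+O_i)}{1-\rho_i},\qquad \frac{\mathrm d}{\mathrm da}\E G(\Lambda_j(a))=\rho_j\,\E G'(\Lambda_j(a)+Q_j).
\end{equation}
With all ingredients independent, define
\[
\xi_i(a)=R_i+X_j\big(\Lambda_j(a+R_i)+Q_j\big).
\]
This process is non-decreasing, and $\E[\xi_i(a+\delta)-\xi_i(a)]=\kappa_j\delta$. Consider the equations
\begin{equation}\label{eq:fix}
k_i(a)=\frac{\rho_j}{1-\rho_i}\,\E\,q_j\big(\xi_i(a+O_i)\big),\qquad q_j=\max(k_j,-\ell_j),\qquad a\ge0 .
\end{equation}
We solve them in the set of pairs of bounded non-negative functions in which $k_i$ is $\rho_j$-Lipschitz. This set is complete in the supremum norm.

For such a pair, $q_j$ is bounded, non-negative and $\rho_i$-Lipschitz. So the right-hand side of~\eqref{eq:fix} is bounded and non-negative, with Lipschitz constant at most
\[
\frac{\rho_j}{1-\rho_i}\,\rho_i\,\kappa_j=\kappa_1\kappa_2\,\rho_j<\rho_j .
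\]
The last inequality is equivalent to $\rho<1$. The map is also a contraction, because $\rho_j/(1-\rho_i)<1$. Thus~\eqref{eq:fix} has a solution. By the displayed bound, $\mu_i=\ell_i+k_i$ is continuous and strictly increasing, and it tends to infinity. We set
\begin{equation}\label{eq:T}
T_i=\inf\{a\ge0:\mu_i(a)\ge0\}.
\end{equation}
The negative part $\mu_j^-=\max(-\mu_j,0)$ has bounded support, and $k_j+\mu_j^-=q_j$.

\paragraph{The optimality equation.}
Let $G_i(a)=\rho_j\int_0^a\E q_j(\xi_i(v))\diff v$. By~\eqref{eq:gen} and~\eqref{eq:fix}, $\mathcal A_iG_i=k_i$. Define
\[
\Psi_j(t,x)=\E G_j(t+X_j(x))-\int_x^\infty\E\mu_j^-(t+X_j(v))\diff v .
\]
Then $\partial_x\Psi_j(t,x)=\E(k_j+\mu_j^-)(t+X_j(x))=\E q_j(t+X_j(x))$. By~\eqref{eq:gen}, the derivative of $a\mapsto\E\Psi_j(R_i,\Lambda_j(a+R_i))$ is $\rho_j\E q_j(\xi_i(a))=G_i'(a)$. Hence there are constants $e_i$ with
\begin{equation}\label{eq:bellman}
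\E\Psi_j\big(R_i,\Lambda_j(a+R_i)\big)=G_i(a)+e_i\qquad\text{for all }a\ge0 .
\end{equation}

\paragraph{Verification.}
Take any strategy in steady state. Let $A_n=R_{n-1}+S_n$, so that $I_{n+1}=A_n+R_n$ with $R_n$ independent of $A_n$. Suppose that visit~$n$ is to station~$i$, and abbreviate $Z=Z_{n+1}$ and $W=W_{n+1}$.

Clearing an initial workload $x$ at station~$j$ takes a time distributed as $X_j(x)$. So, given $\F_{n+1}$, $Z(u)$ is distributed as $X_j(\Lambda_j(I_{n+1})+u)$. Using~\eqref{eq:dynkin} and then~\eqref{eq:bellman}, we get
\begin{align*}
\E\int_0^W\ell_j(R_n+Z(u))\diff u+\E G_j(A_{n+1})
&=\E G_j(R_n+Z(0))+\E\int_0^W\mu_j(R_n+Z(u))\diff u\\
&\ge\E G_j(R_n+Z(0))-\E\int_0^\infty\mu_j^-(R_n+Z(u))\diff u\\
&=\E G_i(A_n)+e_i .
\end{align*}
The function $u\mapsto\mu_j(R_n+Z(u))$ is strictly increasing. So equality holds if and only if $W=\inf\{u\ge0:R_n+Z(u)\ge T_j\}$ almost surely.

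Add the inequalities for two consecutive visits. The terms with $G_1$ and $G_2$ are finite and cancel by stationarity. Thus $J_\eta\ge e_1+e_2$, with equality exactly for Strategy~II$^*$ with the timers~\eqref{eq:T}.

\paragraph{Choice of $\eta$.}
We have shown that the minimum over all strategies
\[
F(\eta)=\min\,(r+f)(\Gamma-\eta)=(\theta-\eta)r+\min J_\eta
\]
is finite and attained for every real $\eta$. As a minimum of affine functions, $F$ is concave, hence continuous. Let $\eta^*=\inf\Gamma\ge0$. Then $F(\eta^*)\ge0$, and $F(\eta)<0$ for $\eta>\eta^*$. So $F(\eta^*)=0$, and the minimisers of $\Gamma$ are exactly those of $J_{\eta^*}$.

For deterministic switchover times, Strategy~II$^*$ with timers $T_i$ is Strategy~II with timers $(T_i-r_j)^+$.\qed

\subsubsection{Proof of Proposition~\ref{prop:counter}}
Let $R_1=0$, and let $R_2$ equal $0$ or $2$ with probability $1/2$ each. Take exponential service times with $\lambda_1=1/2$, $b_1=2\eps$ and $\lambda_2=b_2=\sqrt\eps$. Then $\rho_1=\rho_2=\eps$, $r=1$ and $r^{(2)}=2$. By Theorem~\ref{thm:delay}, as $\eps\to0$ and uniformly over all strategies,
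\[
\bar D=o(1)+\frac{1+\frac12(h_1+h_2)}{1+f_1+f_2},\qquad h_i=\E\int_0^{W_i}\big(R_{i-1}+r_i+Z_i(u)\big)\diff u .
\]

\paragraph{Strategy II.}
Take a sequence $\eps\to0$ and timers along which the delay is bounded. Since $h_i\ge f_i^2/2$, the $f_i$ are bounded. So are $\E C$ and $T_i\le c_i$, and we may pass to a subsequence with $T_i\to t_i$. The mean working time per cycle is $2\eps\,\E C\to0$, and the server waits whenever it is not working during $[0,T_i]$. Hence $f_i\to t_i$ and $h_i\to t_i+t_i^2/2$. For fixed $t_1+t_2$, the limit of $\bar D$ is smallest at $t_1=t_2$. Therefore
\[
\liminf_{\eps\to0}\bar D^*_{\rm II}\ge\min_{t\ge0}\frac{1+t+t^2/2}{1+2t}=\frac{1+\sqrt5}4>0.809 .
\]

\paragraph{Strategy IV.}
Take $T_1=1$ and $T_2=1/2$. The mean number of messages served in a visit to station~$2$ is $\lambda_2\E C\to0$. So $S_2=W_2=1/2$ with probability tending to one. Thus $f_2\to1/2$ and $h_2\to5/8$, and the intervisit time of station~$1$ is asymptotically $1/2$ plus the preceding switchover time. By Theorem~\ref{thm:quant},
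\begin{align*}
f_1&\to e^{-1/4}(1+e^{-1})(1-e^{-1/2})>0.419,\\
h_1&\to e^{-1/4}\big[2e^{-1}(1-e^{-1/2})+(1+e^{-1})(2-3e^{-1/2})\big]<0.418 .
\end{align*}
The delay therefore converges to a number below $1.5215/1.919<0.793$. Hence $\bar D^*_{\rm IV}<\bar D^*_{\rm II}$ for all sufficiently small $\eps$.\qed

\end{document}
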